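\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\def\ci{\perp\!\!\!\perp}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Undecidability of Duality for Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Undirected and bidirected graphical models are exchanged by a duality which replaces each conditioning set with its complement. For a regular Gaussian vector, the dual statements are exactly those of a second random vector, obtained by inverting the covariance matrix. Some discrete vectors are known to have no discrete partner of this kind. In this paper, we ask which ones do, and show that the question has no algorithmic answer. First, it is undecidable whether a finite table of rational probabilities has a dual with finitely many states. The problem remains undecidable if the dual may be any vector with a density with respect to a product measure. Second, when a finite dual exists, the number of states it needs has no computable bound, and there are finite tables which have duals but only singular ones. Third, it is undecidable whether the dual of a closure rule is valid, even when the rule itself is known to be valid.
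\end{abstract}

\section{Introduction}

A graphical model summarizes conditional independence statements about a random vector $\X=\{X_v\}_{v\in V}$. A missing edge in the undirected graph of $\X$ records that two coordinates are independent given all the others. A missing edge in the bidirected graph records that they are independent given none of the others. The two conventions are exchanged by the duality of \citet{Matus1992a}, which sends the statement $A\ci B\,|\,C$ to $A\ci B\,|\,V\backslash(A\cup B\cup C)$. \citet{MRR2013} made a method of this: a result on undirected graphs which is derived from closure rules becomes a result on bidirected graphs once every rule is dualized.

Duality acts on statements rather than on distributions. Let us call $\Y$ a \emph{dual} of $\X$ if the statements which hold for $\Y$ are precisely the duals of those which hold for $\X$. The undirected graph of either vector is then the bidirected graph of the other, and any theorem on the independences of $\Y$ gives information on $\X$, however that theorem was proved. Every regular Gaussian vector has a Gaussian dual \citep{Lnenicka2007}, and \citet[Lemma 3.3]{MRR2013} deduce that the dual of a rule valid for such vectors is again valid for them. In the proof of their Theorem 6.4, which takes a faithfulness result beyond the Gaussian case, they write $\X^\rceil$ for a general $\X$. That step can be read as one about sets of statements, but it raises the question studied here: which random vectors have a dual?

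It is known that duals can fail to exist. The independence structures of four discrete variables have been classified \citep{MatusStudeny1995,Matus1999a,Studeny2021}, and the list is not closed under duality; see \citet{Boege2025} for an explicit instance. Duality also fails to preserve almost entropic polymatroids \citep{Kaced2018} and almost entropic matroids \citep{Csirmaz2019}, and there are recent counterexamples for algebraic matroids \citep{Grund2026} and for the complexity of perfect secret sharing \citep{Sharing2027}. These results exhibit failures, and leave open whether the failures can be characterized. In another direction, \citet{Li2023} and \citet{KuhneYashfe2022} proved that conditional independence implication is undecidable. Their input is a list of statements, which may or may not come from a distribution. Our input is itself a distribution. We therefore need lists of statements which are \emph{always} realized by a computable table, while the realizability of the dual lists is undecidable.

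The paper makes three contributions. First, we show that no algorithm decides whether a finite table of rational probabilities has a dual with finitely many states. The same holds for duals with a density with respect to any product measure, a class which contains all discrete and all absolutely continuous vectors. Second, we show that duals which do exist can be very unlike the original vector. The number of states they need is not computably bounded, and for some finite tables every dual is singular. Third, we show that outside the Gaussian case one cannot decide which valid rules may be dualized. The proofs join a linear encoding of a group, of the kind used by \citet{KuhneYashfe2022}, to an information inequality whose dual is false. The group controls the difference of two mutual informations. This difference is not visible in any single independence statement about the encoding, and the inequality makes it visible on one side of the duality only.

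Section \ref{sec:prelims} fixes notation. Section \ref{sec:duals} collects the facts on dual vectors that we need, and Section \ref{sec:words} encodes a word in a group by linear random vectors. The main theorem is proved in Section \ref{sec:main}, and closure rules are treated in Section \ref{sec:rules}.

\section{Preliminaries}
\label{sec:prelims}

We use the language of relations, with the notation of \citet{MRR2013}. Unions of index sets are written by juxtaposition, and elements are identified with singletons.

\subsection{Conditional Independence}

Throughout, $V$ is finite and all random variables take values in standard Borel spaces. A random vector is \emph{finite} if each coordinate takes finitely many values. It is \emph{dominated} if its law has a density with respect to a product of $\sigma$-finite measures, one for each coordinate. Finite vectors are dominated, and so are sub-vectors of dominated vectors. We use the word \emph{singular} for vectors which are not dominated. Two random variables are \emph{equivalent} if each is almost surely a function of the other.

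When the vector is understood, $I(A;B|C)\in[0,\infty]$ denotes the conditional mutual information of its sub-vectors indexed by $A$, $B$ and $C$. It vanishes exactly when $A\ci B\,|\,C$, and it obeys the chain rule
\[
I(A;BC|S)=I(A;B|S)+I(A;C|BS);
\]
see \citet{Gray2011}. Entropy is denoted by $H$.

\subsection{Relations and Rules}

Let $\mathcal T(V)$ be the set of triples $(A,B|C)$ of disjoint subsets of $V$ with $A,B$ nonempty. A \emph{relation} is a subset of $\mathcal T(V)$, and $[\X]$ is the relation formed by the conditional independences of $\X$. It is a \emph{semigraphoid}: it is symmetric in $A$ and $B$, and it contains $(A,BC|S)$ if and only if it contains both $(A,B|S)$ and $(A,C|BS)$. A triple is \emph{elementary} if $A$ and $B$ are singletons. A semigraphoid is determined by its elementary triples \citep[Lemma 3]{Matus1992b}.

The dual of a triple is $(A,B|C)^\rceil=(A,B|V\backslash ABC)$, and $\cL^\rceil=\{t^\rceil:t\in\cL\}$. The dual of a semigraphoid is a semigraphoid \citep[Lemma 3.1]{MRR2013}, as is the intersection of two semigraphoids. Given vectors $\X$ and $\Y$ indexed by $V$, we write $\X\otimes\Y$ for the vector $\{(X_v,Y_v)\}_{v\in V}$ formed from independent copies of them. Since mutual information is additive,
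\begin{equation}
\label{eq:product}
[\X\otimes\Y]=[\X]\cap[\Y].
\end{equation}

By a \emph{rule} we mean an implication $\mathcal A\Rightarrow t$, with $\mathcal A\subseteq\mathcal T(V)$ and $t\in\mathcal T(V)$ for a specified $V$. It \emph{holds} for $\X$ unless $\mathcal A\subseteq[\X]$ and $t\notin[\X]$, and it is \emph{valid} if it holds for every finite vector. Its dual is the rule $\mathcal A^\rceil\Rightarrow t^\rceil$.

\subsection{Finite Quotients}
\label{subsec:groups}

Let $\Gamma=\langle D\mid R_1,\dots,R_\nu\rangle$ be a finitely presented group and let $w$ be a word in its generators. By adding a generator for the inverse of each generator, we may and do assume that $w$ and the $R_i$ are nonempty words in the letters of $D$, without inverses. We say that $w$ \emph{survives} if its image in some finite quotient of $\Gamma$ is nontrivial. The following is our only source of undecidability; this formulation is Theorem 2.1 of \citet{BridsonWilton2015}.

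\begin{thm}[\citet{Slobodskoi1981}]
\label{thm:slobodskoi}
There is a finitely presented group for which the set of surviving words is recursively enumerable but not recursive.
\end{thm}

\section{Dual Vectors}
\label{sec:duals}

In the notation above, $\Y$ is a dual of $\X$ when $[\Y]=[\X]^\rceil$. We recall one way of constructing duals and one obstruction to their existence.

A vector is \emph{linear} if it is uniformly distributed on a subspace $\mathcal C$ of $\bigoplus_{v\in V}\F^{n_v}$, for a finite field $\F$. In that case $\Y^\perp$ denotes the vector which is uniform on the orthogonal subspace $\mathcal C^\perp$. The next lemma is the usual duality of linear codes.

\begin{lemma}
\label{lem:linear}
If $\Y$ is linear, then $\Y^\perp$ is a dual of $\Y$.
\end{lemma}
\begin{proof}
The projection of $\mathcal C^\perp$ to the coordinates in $S$ is the annihilator of the space of elements of $\mathcal C$ supported on $S$. With logarithms to base $|\F|$, this gives
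\[
H(\Y^\perp_S)=\sum_{v\in S}n_v+H(\Y_{V\backslash S})-H(\Y_V).
\]
Hence $I(A;B|C)$ for $\Y^\perp$ equals $I(A;B|V\backslash ABC)$ for $\Y$.
\end{proof}

From now on $O=\{p,q,z,u\}$ is a set of four distinguished elements of $V$. For finite vectors, the next lemma is a special case of a conditional inequality of \citet{ZhangYeung1997}. A proof for dominated vectors is given in the appendix.

\begin{lemma}
\label{lem:zy}
Let $\Y$ be dominated and let $S\subseteq V\backslash O$. If $[\Y]$ contains $(p,q|S)$, $(p,q|zS)$ and $(p,q|uS)$, then
\[
I(p;q|zuS)\le I(z;u|pqS).
\]
\end{lemma}

The following distribution is familiar from the four-variable classification \citep[see][]{Studeny2021}.

\begin{example}
\label{ex:gate}
Let $N_z,N_u$ be independent fair bits, let $N_p=\min(N_z,N_u)$ and $N_q=\max(N_z,N_u)$, and let $N_v$ be constant for $v\notin O$. Inspection of the four atoms shows that, up to symmetry, the elementary independences within $O$ are $(p,q|z)$, $(p,q|u)$, $(p,q|zu)$ and $(z,u|\emptyset)$. Thus $[\N]^\rceil$ contains every triple $(A,B|C)$ in which $A$ or $B$ is disjoint from $O$. For $a,b\in O$, it contains $(a,b|C)$ exactly when $(a,b|C\cap O)$ is, up to symmetry, one of
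\begin{equation}
\label{eq:four}
(p,q|\emptyset),\qquad (p,q|z),\qquad (p,q|u),\qquad (z,u|pq).
\end{equation}
By Lemma \ref{lem:zy}, a dominated vector satisfying \eqref{eq:four} also satisfies $(p,q|zu)$. Therefore $\N$ has no dominated dual.
\end{example}

A product with $\N$ may nevertheless have a dual. The next lemma says what is needed to build one.

\begin{lemma}
\label{lem:completion}
There is a finite vector $\K$ with the following property. Suppose that $\Y$ and $\Y'$ are random vectors such that
\begin{enumerate}
\item every elementary triple of $[\Y]\cap[\N]^\rceil$ belongs to $[\Y']$, and
\item $(p,q|zuS)\notin[\Y']$ for every $S\subseteq V\backslash O$.
\end{enumerate}
Then $[\Y\otimes\Y'\otimes\K]=[\Y]\cap[\N]^\rceil$.
\end{lemma}
\begin{proof}
For $M\subseteq V$, consider the vector whose coordinates in $M$ all equal one fair bit and whose other coordinates are constant. It violates $(a,b|C)$ exactly when $a,b\in M$ and $C\cap M=\emptyset$. Let $\K$ be the product of these vectors for $M=pz,\,pu,\,qz,\,qu,\,pzu,\,qzu$. For $a,b\in O$, the triple $(a,b|C)$ is in $[\K]$ exactly when $ab=pq$, or when $ab=zu$ and $pq\subseteq C$. Up to symmetry, the elementary triples of $[\K]$ are therefore those of $[\N]^\rceil$ together with the triples $(p,q|zuS)$. By \eqref{eq:product} and the two assumptions, the semigraphoids in the conclusion have the same elementary triples.
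\end{proof}

\section{Words, Configurations, and Linear Vectors}
\label{sec:words}

Fix $\Gamma$ and $w$ as in Section \ref{subsec:groups}. In this section we encode them in a configuration of points on the sides of a triangle. Such encodings go back to \citet{Dowling1973}, and \citet{KuhneYashfe2022} use them for their undecidability results. The weights below remove accidental dependences, and so play the role of the scrambling procedure in that paper. For our purpose the configuration must have the additional feature that it can be realized whether or not $w$ survives.

\subsection{The Configuration}

Enlarge $D$ to an alphabet $D^+$ by adding letters $x,y,k,m_1,\dots,m_\nu$. Let $E_{23}$ be the set of all prefixes, including the empty word $\epsilon$, of the words
\[
s\ \ (s\in D^+),\qquad m_is,\ m_iR_is\ \ (s\in D\cup\{y\},\ 1\le i\le\nu),\qquad yx,\qquad kxw,\qquad kyxw .
\]
No two distinct members of $E_{23}$ are rearrangements of one another. Indeed, two members of equal length which contain $m_i$ differ at most in their last letter. A member containing $k$ is determined by its length and by whether it contains $y$. The remaining members are $\epsilon$, single letters, and $yx$. Give the letters the weights $1,L,L^2,\dots$, where $L$ exceeds the length of every member of $E_{23}$, and let $\pi(b)$ be the total weight of the word $b$. Then $\pi$ is injective on $E_{23}$. Fix an integer $\mu>\max_{b\in E_{23}}\pi(b)$.

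We consider the following triples $(\alpha,\beta,\gamma)$ of nonempty members of $E_{23}$:
\begin{itemize}
\item[(i)] $(\alpha,s,\alpha s)$, whenever $\alpha\neq\epsilon$, $s\in D^+$ and $\alpha s\in E_{23}$;
\item[(ii)] $(s,m_i,m_is)$ and $(s,m_iR_i,m_iR_is)$, for $s\in D\cup\{y\}$ and $1\le i\le\nu$;
\item[(iii)] $(x,y,yx)$ and $(kxw,y,kyxw)$.
\end{itemize}
Those in (i) and (ii) are called \emph{equations}, and those in (iii) are the first and second \emph{tests}. In all cases $\pi(\alpha)+\pi(\beta)=\pi(\gamma)$.

A homomorphism $\varphi$ from the free group on $D^+$ to a symmetric group of finite degree is \emph{admissible} if $\varphi(\alpha\beta\gamma^{-1})=1$ for every equation. The values of $\varphi(\alpha\beta\gamma^{-1})$ at the two tests are
\[
g_1=\varphi([x,y]),\qquad g_2=\varphi(k\,[xw,y]\,k^{-1}),
\]
where $[x,y]=xyx^{-1}y^{-1}$.

\begin{lemma}
\label{lem:group}
With the notation above:
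\begin{enumerate}
\item There is an admissible $\varphi$ of degree $6$ for which $g_1$ and $g_2$ are disjoint $3$-cycles.
\item If $w$ survives, there is an admissible $\varphi$ with $g_1=1$ and $g_2\ne1$.
\item If $g_1$ and $g_2$ are not conjugate for some admissible $\varphi$ of degree $n$, then $w$ survives in a quotient of $\Gamma$ of order at most $n!$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every homomorphism satisfies the equations (i). The equations (ii) say that $\varphi(m_i)$ and $\varphi(R_i)$ commute with $\varphi(s)$ for all $s\in D\cup\{y\}$.

$(1)$: Send $x,y,k$ to $(12)$, $(23)$ and $(14)(25)(36)$, and all other letters to $1$.

$(2)$: Define $\varphi$ on $D$ by an action of $\Gamma$ on a finite set of at least three points, in which $w$ acts nontrivially. Send $x$, $k$ and the $m_i$ to $1$. The symmetric group has trivial centre, so $y$ can be sent to a permutation which does not commute with $\varphi(w)$.

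$(3)$: Let $G$ be generated by $\varphi(D)$, and $G_0$ by the $\varphi(R_i)$. Then $G_0$ is central in $G$, and $G/G_0$ is a quotient of $\Gamma$ of order at most $n!$. If $\varphi(w)$ belonged to $G_0$, it would commute with $\varphi(y)$, and we would have $g_2=\varphi(k)g_1\varphi(k)^{-1}$.
\end{proof}

Number the triples (i)--(iii) consecutively. For the $h$th triple $(\alpha,\beta,\gamma)$, introduce four new symbols $a_0,a_1,c_0,c_1$, with labels and weights
\[
\ell(a_0)=\epsilon,\qquad \ell(a_1)=\ell(c_0)=\alpha,\qquad \ell(c_1)=\gamma,\qquad \pi(e)=2\mu h+\pi(\ell(e)).
\]
Let $E_{12}$ consist of all the symbols $a_0,a_1$, and $E_{13}$ of all the symbols $c_0,c_1$. Put $\ell(b)=b$ for $b\in E_{23}$. The weight $\pi$ is injective on each $E_{ij}$. The configuration has point set
\[
E=\{v_1,v_2,v_3\}\cup E_{12}\cup E_{23}\cup E_{13},
\]
where the $v_i$ are three further points.

The three sets $\{v_i,v_j\}\cup E_{ij}$ are the \emph{sides}. A \emph{triangle} is a set $abc$ with $a\in E_{12}$, $b\in E_{23}$ and $c\in E_{13}$, and it is \emph{level} if $\pi(a)+\pi(b)=\pi(c)$. If $a$ and $c$ come from different triples, then $\pi(c)-\pi(a)\notin[0,\mu)$. The level triangles are therefore exactly
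\begin{equation}
\label{eq:square}
\{a_0,\alpha,c_0\},\qquad \{a_1,\epsilon,c_0\},\qquad \{a_0,\gamma,c_1\},\qquad \{a_1,\beta,c_1\},
\end{equation}
four for each triple. Let $\tau_1$ and $\tau_2$ be the last of these for the first and second test, respectively. All other level triangles are called \emph{closed}.

Among the sides and level triangles, any two share at most one point. For $j\in\{0,1,2\}$, take as lines the sides and the level triangles, leaving out $\tau_j$ if $j\neq0$. Define $r_j(S)=\min(|S|,2)$ if $S$ lies in one of these lines, and $r_j(S)=\min(|S|,3)$ otherwise. This is the rank function of a simple matroid of rank three \citep[Section 1.5]{Oxley2011}, so it is monotone and submodular. The three functions $r_0,r_1,r_2$ agree except at the sets $\tau_1$ and $\tau_2$.

\subsection{Linear Vectors on the Configuration}
\label{subsec:linear}

Let $\varphi$ be one of the homomorphisms in parts (1) and (2) of Lemma \ref{lem:group}, and let $d$ be its degree. Choose a prime field $\F$ and $\lambda\in\F^\times$ of multiplicative order greater than $2\,d!\max\pi$. Then $\lambda^h\Pi-1$ is invertible for every $d\times d$ permutation matrix $\Pi$ and every integer $h$ with $0<|h|\le2\max\pi$, because $(\lambda^h\Pi)^{d!}$ is a scalar other than $1$. Regard the values of $\varphi$ as permutation matrices acting on row vectors, and put $M_e=\lambda^{\pi(e)}\varphi(\ell(e))$.

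Let $\xi=(\xi_1,\xi_2,\xi_3)$ be uniform on $(\F^d)^3$, and define
\begin{equation}
\label{eq:Ye}
Y_{v_i}=\xi_i,\qquad Y_e=\xi_iM_e-\xi_j\quad(e\in E_{ij}).
\end{equation}
For any triangle $abc$, the variables $Y_a,Y_b,\xi_1$ are independent and uniform, and
\begin{equation}
\label{eq:holonomy}
Y_aM_b+Y_b-Y_c=\xi_1(M_aM_bM_c^{-1}-1)M_c .
\end{equation}
The matrix in parentheses is zero if the triangle is closed, equals $g_j-1$ if the triangle is $\tau_j$, and is invertible if the triangle is not level.

Put $W_j=\xi_1(g_j-1)$ for $j=1,2$. For both choices of $\varphi$ the variables $W_1$ and $W_2$ are independent. After choosing bases and a complementary linear function $W_0$ of $\xi_1$, we may thus regard $\xi_1$ as a triple $(W_0,W_1,W_2)$ of independent variables, with $W_j$ uniform on $\F^{d_j}$. In part (1) of Lemma \ref{lem:group} we have $d_0=d_1=d_2=2$, and in part (2) we have $d_1=0<d_2$. By \eqref{eq:holonomy},
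\begin{equation}
\label{eq:tau}
\Y_{\tau_j}\text{ is equivalent to }(Y_a,Y_b,W_j),\qquad\text{where }\tau_j=abc .
\end{equation}

The next lemma shows that the entropies depend on $\varphi$ only through the numbers $d_j$. For $S\subseteq E$ and $J\subseteq\{1,2\}$, put $r_j(S;J)=r_j(Sv_1)$ if $j\in J$, and $r_j(S;J)=r_j(S)$ otherwise.

\begin{lemma}
\label{lem:entropy}
With logarithms to base $|\F|$,
\[
H(\Y_S,W_J)=\sum_{j=0}^2 d_j\,r_j(S;J)\qquad(S\subseteq E,\ J\subseteq\{1,2\}).
\]
\end{lemma}
\begin{proof}
If $S=\tau_i$, both sides equal $2d+\sum_{j\in J\cup\{i\}}d_j$, by \eqref{eq:tau}. Assume from now on that $S\ne\tau_1,\tau_2$, and write $r(S)$ for the common value of the $r_j(S)$. We first show that $H(\Y_S)=d\,r(S)$.

For distinct $e,f\in E_{ij}$, the matrix $M_e-M_f$ is invertible since $\pi(e)\ne\pi(f)$. Hence the variables at any two points of that side are together equivalent to $(\xi_i,\xi_j)$. The variables at two points with no side in common are also independent and uniform, by \eqref{eq:Ye}. Two variables of a closed triangle determine the third, by \eqref{eq:holonomy}. This settles the case $r(S)\le2$.

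If $r(S)=3$, we must show that $\Y_S$ determines $\xi$. Suppose that $S$ has two points on one side. These determine two of the $\xi_i$, and a point of $S$ off that side then determines the third. Otherwise $S$ meets each side at most once. As $|S|\ge3$ and each $v_i$ is on two sides, $S$ is a triangle, and it is not level. Then \eqref{eq:holonomy} determines $\xi_1$, and \eqref{eq:Ye} determines $\xi_2$ and $\xi_3$.

The same conclusion applies to $Sv_1$, which is not a triangle. Thus $\xi_1$ is a function of $\Y_S$ if $r(Sv_1)=r(S)$, and is independent of $\Y_S$ if $r(Sv_1)=r(S)+1$. The formula follows in both cases.
\end{proof}

\section{Duality and Undecidability}
\label{sec:main}

We now attach the four coordinates $O$ to the configuration. Let $E'=\{e':e\in E\}$ be a disjoint copy of $E$, and put $V=E\cup E'\cup O$. The copies serve, as usual, to express functional dependence by triples of disjoint sets. For $S\subseteq E\cup E'$, ranks are computed after erasing the primes.

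Apply Section \ref{subsec:linear} to the homomorphism of degree $6$ in Lemma \ref{lem:group}(1). Let $P$ and $Q$ be uniform on $\F^{d_2}$, with $P,Q,\xi$ independent, and extend \eqref{eq:Ye} by
\begin{equation}
\label{eq:gate}
Y_{e'}=Y_e,\qquad Y_p=P,\qquad Y_q=Q,\qquad Y_u=P+Q+W_2,\qquad Y_z=(W_2,\ W_1+P).
\end{equation}
Call the resulting linear vector $\Y^\circ$, and define
\[
\X^w=(\Y^\circ)^\perp\otimes\N .
\]
This vector is uniform on a finite set, which can be computed from $w$ and the presentation of $\Gamma$. No finite quotient of $\Gamma$ is used in the computation. By \eqref{eq:product} and Lemma \ref{lem:linear},
\begin{equation}
\label{eq:Lw}
\cL_w:=[\X^w]^\rceil=[\Y^\circ]\cap[\N]^\rceil .
\end{equation}

\begin{thm}
\label{thm:main}
The vector $\X^w$ always has a dual. Moreover, the following are equivalent:
\begin{enumerate}
\item $w$ survives;
\item $\X^w$ has a finite dual;
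\item $\X^w$ has a dominated dual.
\end{enumerate}
If $\X^w$ has a dual with at most $n$ states in each coordinate, then $w$ survives in a quotient of $\Gamma$ of order at most $n!$.
\end{thm}

The two directions are proved in Lemmas \ref{lem:construct} and \ref{lem:converse}.

\subsection{Construction of Duals}

\begin{lemma}
\label{lem:construct}
The vector $\X^w$ has a dual. If $w$ survives, it has a finite dual.
\end{lemma}
\begin{proof}
We introduce two variants of $\Y^\circ$.

If $w$ survives, let $\Y^*$ be built in the same way from the homomorphism in Lemma \ref{lem:group}(2), over its own field, except that $Y_z=W_2$. This vector is finite, and its variable $W_1$ is constant.

For any $w$, take independent copies $(\xi^{(n)},P^{(n)},Q^{(n)})$, $n\ge0$, of the variables used for $\Y^\circ$. Let each coordinate of $\Y^\infty$ be the sequence of the corresponding coordinates of the copies, except that
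\[
Y_z=\big(W_2^{(n)},\ W_1^{(n)}+P^{(n+1)}\big)_{n\ge0}.
\]
For this vector, $\xi$, $W_j$, $P$ and $Q$ denote the whole sequences.

We show that Lemma \ref{lem:completion} applies to $\Y=\Y^\circ$, with either $\Y'=\Y^*$ or $\Y'=\Y^\infty$. By \eqref{eq:Lw}, this proves the lemma. Below, $S$ denotes a subset of $E\cup E'$ and $T$ a subset of $O$.

\subsubsection*{Claim \ref{lem:construct}.1}
An elementary triple $(e,f|ST)\in[\Y^\circ]$ with $e\notin O$ belongs to $[\Y^*]$ and to $[\Y^\infty]$.

Define $J(T)\subseteq\{1,2\}$ by
\[
1\in J(T)\iff pz\subseteq T\text{ or }qzu\subseteq T,\qquad
2\in J(T)\iff z\in T\text{ or }pqu\subseteq T .
\]
For each of the three vectors, $\Y_T$ is equivalent to $W_{J(T)}$ together with a variable independent of $\xi$. To see this, note that if $T\subsetneq pqu$, then $\Y_T$ is uniform given $\xi$. If $T=pqu$, then $\Y_T$ is equivalent to $(W_2,P,Q)$. If $T$ is $z$, $qz$ or $zu$, then the components of $\Y_T$ other than $W_2$ are jointly uniform given $\xi$. In the remaining cases $\Y_T$ is equivalent to $(W_1,W_2,P)$ or to $(W_1,W_2,P,Q)$.

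Since $Y_e$ and $\Y_S$ are functions of $\xi$, the law of $Y_e$ given $\Y_{ST}$ is therefore its law given $(\Y_S,W_{J(T)})$. Write $STf=S^+T^+$, with $S^+\subseteq E\cup E'$ and $T^+\subseteq O$, and put $J=J(T)$ and $J^+=J(T^+)$. Then $S\subseteq S^+$ and $J\subseteq J^+$. For each of the three vectors, the triple $(e,f|ST)$ holds if and only if
\begin{equation}
\label{eq:reduced}
Y_e\ci(\Y_{S^+},W_{J^+})\ \big|\ (\Y_S,W_J).
\end{equation}
This statement involves only functions of $\xi$. It therefore passes from $\Y^\circ$ to $\Y^\infty$, where those functions are sequences of independent copies. For $\Y^\circ$ and $\Y^*$, Lemma \ref{lem:entropy} shows that the conditional mutual information in \eqref{eq:reduced} is $\sum_jd_j\Delta_j$, where
\[
\Delta_j=\big(r_j(Se;J)-r_j(S;J)\big)-\big(r_j(S^+e;J^+)-r_j(S^+;J^+)\big).
\]
The numbers $\Delta_j$ are the same for both vectors, and they are nonnegative because $r_j$ is monotone and submodular. For $\Y^\circ$ the sum vanishes and every $d_j$ equals $2$. Hence every $\Delta_j$ is zero, and \eqref{eq:reduced} holds for $\Y^*$ as well.

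\subsubsection*{Claim \ref{lem:construct}.2}
Each of $(p,q|S)$, $(p,q|zS)$, $(p,q|uS)$ and $(z,u|pqS)$ holds for all three vectors or for none.

The first two always hold, because $Q$ is independent of $(P,\xi)$. By Lemma \ref{lem:entropy}, $W_2$ is a function of $\Y_S$ if $r_2(Sv_1)=r_2(S)$, and is independent of $\Y_S$ otherwise. The same alternative thus occurs for all three vectors.

In the first case $\Y_{uS}$ is equivalent to $(P+Q,\Y_S)$, so $(p,q|uS)$ fails. Also $Y_u$ is a function of $\Y_{pqS}$, so $(z,u|pqS)$ holds. In the second case $Y_u$ is independent of $\Y_{pqS}$, so $(p,q|uS)$ holds. Given $\Y_{pqS}$, the variable $W_2$ is then uniform and is determined by each of $Y_z$ and $Y_u$, so $(z,u|pqS)$ fails. This proves the claim.

\medskip
By Example \ref{ex:gate}, the two claims give the first assumption of Lemma \ref{lem:completion}. For the second, observe that $\Y^*_{zuS}$ is a function of $(\xi,P+Q)$ and determines $P+Q$. Given $\Y^*_{zuS}$, the variable $P$ is therefore uniform and is a function of $Q$, so $(p,q|zuS)$ fails. Likewise $\Y^\infty_{zuS}$ is independent of $P^{(0)}$ and determines $P^{(0)}+Q^{(0)}$, so the triple fails for $\Y^\infty$ too.
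\end{proof}

\subsection{Dominated Duals}

The vector $\Y^\infty$ leaves $P^{(0)}$ uncovered by shifting an infinite sequence. The next lemma shows that a vector with a density can achieve the same effect only by means of a finite quotient of $\Gamma$. Its first step is the double Markov argument \citep[Problem 16.25]{CsiszarKorner2011}. The passage from functional dependences to permutations follows \citet{Matus1999b} and \citet{KuhneYashfe2022}.

\begin{lemma}
\label{lem:converse}
Let $\Y$ be dominated, with $\cL_w\subseteq[\Y]$ and $(p,q|zu\tau_1)\notin[\Y]$. Then $w$ survives in a quotient of $\Gamma$ of order at most $n!$, for an integer $n$ not exceeding the number of states of $Y_{v_1}$.
\end{lemma}
\begin{proof}
We use the following members of $\cL_w$:
\begin{align}
&(e,V\backslash ee'\,|\,e'),\quad (e',V\backslash ee'\,|\,e) &&\text{for }e\in E;\label{eq:c1}\\
&(v_1,v_2v_3|\emptyset),\quad (e,f|\emptyset) &&\text{for distinct }e,f\in E;\label{eq:c2}\\
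&(e,e'|f_1f_2) &&\text{for distinct }e,f_1,f_2\text{ in a side or closed triangle};\label{eq:c3}
\end{align}
together with
\begin{gather}
(p,q|\emptyset),\quad(p,q|z),\quad(p,q|u),\quad(z,u|pq\tau_2),\quad(\tau_2,O|v_1),\label{eq:c4}\\
(\tau_1,zu|\emptyset),\quad(\tau_1,p|qzu),\quad(\tau_1,v_1|pzu).\label{eq:c5}
\end{gather}
All of them are in $[\N]^\rceil$ by Example \ref{ex:gate}. For $\Y^\circ$, the triples \eqref{eq:c1}--\eqref{eq:c3} follow from Lemma \ref{lem:entropy} and $Y_{e'}=Y_e$, and those in \eqref{eq:c4} follow from \eqref{eq:tau} and \eqref{eq:gate}. For \eqref{eq:c5}, use \eqref{eq:tau} and two facts noted above: $\Y^\circ_{zu}$ is equivalent to $W_2$ together with a variable independent of $\xi$, while $\Y^\circ_{qzu}$ and $\Y^\circ_{pzu}$ are both equivalent to $(W_1,W_2,P,Q)$.

For $e\in E$, let $\eta_e$ be the conditional law of $\Y_{V\backslash ee'}$ given $\Y_{ee'}$, regarded as a random variable. By \eqref{eq:c1}, it is almost surely a function of $Y_e$ and also a function of $Y_{e'}$. By its definition, $\Y_{ee'}\ci\Y_{V\backslash ee'}\,|\,\eta_e$. The chain rule then shows that $Y_e$ may be replaced by $\eta_e$ in any conditional mutual information whose other entries are functions of $\Y_{V\backslash ee'}$. We apply this to one coordinate at a time. From \eqref{eq:c3} we find that $\eta_e$ is independent of itself given $(\eta_{f_1},\eta_{f_2})$, and so is a function of that pair. We also obtain
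\begin{equation}
\label{eq:cores}
I(v_1;\tau_j)=I(\eta_{v_1};\eta_{\tau_j})\qquad(j=1,2).
\end{equation}

\subsubsection*{Claim \ref{lem:converse}.1}
The variables $\eta_{v_i}$ are uniform on sets $\Omega_i$ of the same finite size $n$. For $e\in E_{ij}$ and each value $h$ of $\eta_e$, there is a bijection $\theta_{e,h}:\Omega_i\to\Omega_j$ such that, almost surely, $\eta_e=h$ if and only if $\theta_{e,h}$ sends $\eta_{v_i}$ to $\eta_{v_j}$.

First, every $\eta_e$ is discrete. Write $\eta_e=\psi(Y_e)=\psi'(Y_{e'})$, and let the law of $\Y_{ee'}$ be absolutely continuous with respect to a product $\kappa\times\kappa'$ of probability measures. Let $Z$ be the countable set of atoms of the image of $\kappa'$ under $\psi'$. By Fubini's theorem, the set of pairs at which $\psi$ and $\psi'$ take a common value outside $Z$ is $\kappa\times\kappa'$-null. Hence $\eta_e\in Z$ almost surely. From now on, only values of positive probability are considered.

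For $e\in E_{ij}$, the variables $\eta_{v_i},\eta_{v_j},\eta_e$ are pairwise independent by \eqref{eq:c2}, and any two determine the third. Thus any values of two of them extend to a unique triple of values $(\omega_i,\omega_j,h)$ of positive probability. For fixed $h$, this defines the bijection $\theta_{e,h}$. The probability of such a triple is
\[
\Pr(\omega_i)\Pr(\omega_j)=\Pr(\omega_i)\Pr(h)=\Pr(\omega_j)\Pr(h),
\]
so $\Pr(\omega_i)=\Pr(\omega_j)$. Since $\omega_i$ and $\omega_j$ were arbitrary, the claim follows.

\subsubsection*{Claim \ref{lem:converse}.2}
We have $I(v_1;\tau_1)<I(v_1;\tau_2)$.

The first and third triples of \eqref{eq:c5} give
\[
I(v_1;\tau_1)\le I(v_1pzu;\tau_1)=I(p;\tau_1|zu).
\]
Consequently,
\begin{align*}
I(v_1;\tau_1)+I(p;q|zu\tau_1)&\le I(p;q\tau_1|zu)=I(p;q|zu) &&\text{by }(\tau_1,p|qzu),\\
&\le I(z;u|pq) &&\text{by Lemma \ref{lem:zy}},\\
&\le I(z;u\tau_2|pq)=I(z;\tau_2|pq) &&\text{by }(z,u|pq\tau_2),\\
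&\le I(v_1O;\tau_2)=I(v_1;\tau_2) &&\text{by }(\tau_2,O|v_1).
\end{align*}
The last quantity is at most $\log n$ by \eqref{eq:cores}, and $I(p;q|zu\tau_1)>0$ by assumption. This proves the claim.

\subsubsection*{Claim \ref{lem:converse}.3}
There is a random admissible homomorphism $\varphi$ of degree $n$ such that
\[
I(v_1;\tau_j)=\log n-\mathbb E\log\operatorname{fix}(g_j)\qquad(j=1,2),
\]
where $\operatorname{fix}$ denotes the number of fixed points.

By \eqref{eq:c2}, $\omega=(\eta_{v_1},\eta_{v_2},\eta_{v_3})$ is uniform on $\Omega_1\times\Omega_2\times\Omega_3$, and every $\eta_e$ is a function of it. Fix $\omega$, put $\theta_e=\theta_{e,\eta_e(\omega)}$, and let maps act on the right. Consider a triangle $abc$. The points at which $\eta_a$ and $\eta_b$ have the same values as at $\omega$ are
\[
(\zeta,\ \zeta\theta_a,\ \zeta\theta_a\theta_b),\qquad\zeta\in\Omega_1 .
\]
Among these, $\eta_c$ has the same value as at $\omega$ exactly when $\zeta$ is fixed by $\theta_a\theta_b\theta_c^{-1}$. It follows that
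\begin{equation}
\label{eq:fix}
H(\eta_{v_1}|\eta_{abc})=\mathbb E\log\operatorname{fix}(\theta_a\theta_b\theta_c^{-1}).
\end{equation}
It also follows that $\theta_a\theta_b=\theta_c$ when the triangle is closed, since $\eta_c$ is then a function of $(\eta_a,\eta_b)$.

For $b\in E_{23}$, define the permutation $\varphi(b)=\theta_b\theta_\epsilon^{-1}$ of $\Omega_2$. For any equation or test $(\alpha,\beta,\gamma)$, the first three triangles in \eqref{eq:square} are closed. They give $\theta_{a_1}=\theta_{a_0}\varphi(\alpha)$ and $\theta_{c_1}=\theta_{a_0}\theta_\gamma$, whence
\begin{equation}
\label{eq:conj}
\theta_{a_1}\theta_\beta\theta_{c_1}^{-1}=\theta_{a_0}\,\varphi(\alpha)\varphi(\beta)\varphi(\gamma)^{-1}\,\theta_{a_0}^{-1}.
\end{equation}
For an equation the left side is the identity, so $\varphi(\alpha)\varphi(\beta)=\varphi(\gamma)$. By the equations (i), $\varphi$ agrees on $E_{23}$ with the homomorphism determined by its values on letters. By the equations (ii), that homomorphism is admissible. Applying \eqref{eq:cores}, \eqref{eq:fix} and \eqref{eq:conj} to the two tests proves the claim.

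\medskip
By the last two claims, there is an $\omega$ for which $g_1$ has more fixed points than $g_2$. These permutations are not conjugate, and Lemma \ref{lem:group}(3) completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Lemma \ref{lem:construct} gives the existence of a dual and $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is immediate. By Example \ref{ex:gate}, $(p,q|zu\tau_1)\notin\cL_w$. Hence Lemma \ref{lem:converse} applies to every dominated dual, which gives $(3)\Rightarrow(1)$ and the bound.
\end{proof}

\subsection{Consequences}

\begin{cor}
\label{cor:main}
The following hold.
\begin{enumerate}
\item No algorithm decides, from the table of a finite vector with rational probabilities, whether it has a finite dual, or whether it has a dominated dual. This remains so if the vector is promised to have some dual.
\item For every computable function $f$, there are an integer $n$ and a vector with at most $n$ coordinates and at most $n$ states in each, which has a finite dual but no dual with at most $f(n)$ states in each coordinate.
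\item For every recursively enumerable family of valid rules, there is a finite vector $\X$ such that $[\X]^\rceil$ is closed under all of them, yet $\X$ has no dominated dual. This $\X$ can be chosen to have a singular dual.
\end{enumerate}
\end{cor}
\begin{proof}
Let $\Gamma$ be the group of Theorem \ref{thm:slobodskoi}. Then $(1)$ follows at once from Theorem \ref{thm:main}.

If $(2)$ failed for some $f$, we could compute a bound $n$ on the size of $\X^w$, and $w$ would survive if and only if it survived in a quotient of order at most $f(n)!$. This can be checked by a finite search, contradicting Theorem \ref{thm:slobodskoi}.

For $(3)$, consider the words $w$ for which $\cL_w$ violates a rule of the family. They form a recursively enumerable set, and by Theorem \ref{thm:main} none of them survives. The set of all words which do not survive is not recursively enumerable, so it contains a word $w$ for which $\cL_w$ violates no rule of the family. Take $\X=\X^w$.
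\end{proof}

\section{Duality and Closure Rules}
\label{sec:rules}

We turn from vectors to rules, beginning with the known result.

\begin{thm}[\citet{Li2023}, \citet{KuhneYashfe2022}]
No algorithm decides whether a given rule is valid.
\end{thm}

Someone applying the method of \citet{MRR2013} has more information than this theorem assumes, since the rule to be dualized has already been established. For regular Gaussian vectors, that information alone settles the matter. The next theorem shows that in general the problem stays undecidable.

\begin{thm}
\label{thm:rules}
From $w$ one can compute a rule $\mathcal R_w$ which holds for every dominated vector and has the following property. If $w$ does not survive, then $\mathcal R_w^\rceil$ holds for every dominated vector. If $w$ survives, then $\mathcal R_w^\rceil$ fails for some finite vector. Consequently, no algorithm decides whether the dual of a valid rule is valid.
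\end{thm}
\begin{proof}
We combine two rules $\mathcal A_i\Rightarrow(a_i,b_i|C_i)$ on disjoint index sets $V_1$ and $V_2$. The first is $\cL_w\Rightarrow(p,q|zu\tau_1)$, on the index set of Section \ref{sec:main}. The second, on a new copy $V_2$ of $O$, is
\[
\{(p,q|z),\ (p,q|u),\ (p,q|zu),\ (z,u|\emptyset)\}\Rightarrow(p,q|\emptyset).
\]
Add one more index $o$. On $V_1V_2o$, put
\[
\mathcal A=\mathcal A_1\cup\mathcal A_2\cup\{(V_1,V_2|\emptyset),\ (o,a_1a_2|b_1b_2C_1C_2)\},\qquad t=(a_1,a_2|C_1C_2o),
\]
and let $\mathcal R_w$ be the dual of $\mathcal A\Rightarrow t$.

A semigraphoid which contains $\mathcal A$ and either of the triples $(a_i,b_i|C_i)$ also contains $t$. By symmetry it is enough to check this for $i=2$. The two added triples yield $(a_2,a_1b_1C_1|b_2C_2)$ and $(a_2,o|a_1b_1b_2C_1C_2)$. Contracting these with $(a_2,b_2|C_2)$ gives $(a_2,a_1b_1b_2C_1o|C_2)$, from which $t$ follows.

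Let $\Y$ be dominated with $\mathcal A^\rceil\subseteq[\Y]$. The duals of the triples in $\mathcal A_2$ are those of \eqref{eq:four}, with $S=V_1o$ added to each conditioning set. By Lemma \ref{lem:zy}, the semigraphoid $[\Y]^\rceil$ contains $(a_2,b_2|C_2)$. It therefore contains $t$, and $\mathcal R_w$ holds for $\Y$.

If $w$ does not survive, then by Lemma \ref{lem:converse} every dominated vector satisfying $\mathcal A$ satisfies $(a_1,b_1|C_1)$, and hence $t$.

Finally, suppose that $w$ survives. Let $\Y_{V_1}$ be a finite dual of $\X^w$, and let $\Y_{V_2}$ be an independent copy of $\N_O$. Both triples $(a_i,b_i|C_i)$ fail. We can thus choose values $c_i$ of $\Y_{C_i}$ and $\pm1$-valued functions $\sigma_i$ of $Y_{b_i}$ such that
\[
\rho_i(s)=\mathbb E[\sigma_i\mid Y_{a_i}=s,\ \Y_{C_i}=c_i]
\]
takes different values at two states $s_i,s_i'$ of positive conditional probability. Put $Y_o=\sigma_1\sigma_2$, so that $\mathcal A\subseteq[\Y]$. Given $c_1$ and $c_2$, the variables $Y_{a_1}$ and $Y_{a_2}$ are independent. Conditioning further on $Y_o=1$ multiplies their joint table by a factor proportional to $1+\rho_1\rho_2$. This matrix has the nonzero minor $(\rho_1(s_1)-\rho_1(s_1'))(\rho_2(s_2)-\rho_2(s_2'))$. The resulting table therefore has rank at least two, and $t$ fails.

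The last assertion of the theorem follows from Theorem \ref{thm:slobodskoi}.
\end{proof}

\section{Conclusions}

This paper asked when the duality between undirected and bidirected models is realized by a second random vector. Regular Gaussian vectors and linear vectors always have duals of their own kind. For the product of a linear vector with one fixed distribution on four atoms, the existence of a finite or dominated dual is already undecidable. The size of a dual, when there is one, cannot be bounded computably, and no recursively enumerable family of valid rules detects all the failures. It is also undecidable which valid rules have valid duals. Arguments which dualize a derivation from closure rules are unaffected, but there is no effective test for when they can be replaced by an appeal to a dual distribution with a density.

Two cases are not settled here. Every vector $\X^w$ has a dual if singular laws are allowed, so our reduction says nothing about the existence of duals with no restriction on their law. The vectors $\X^w$ also have zero probabilities and large state spaces, so it does not cover inputs which are required to be strictly positive or binary.

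\appendix
\section{Additional Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:zy}}]
Almost every conditional law of $\Y_O$ given $\Y_S$ is dominated and satisfies $(p,q|\emptyset)$, $(p,q|z)$ and $(p,q|u)$. Both sides of the inequality are averages over these laws, so we may assume that $S=\emptyset$.

Write $f_A$ for the density of $\Y_A$, and let a quotient with zero denominator be zero. The function $g=f_{pqz}f_{pqu}/f_{pq}$ is a probability density, it is almost surely positive at $\Y_O$, and
\[
I(z;u|pq)=\mathbb E\log\frac{f_O}{g}(\Y_O).
\]
By the three assumed independences,
\[
g=\frac{f_{pz}f_{pu}}{f_p}\cdot\frac{f_{qz}f_{qu}}{f_qf_zf_u}
\]
almost everywhere. The first factor does not involve the coordinate $q$, and the second does not involve $p$. The law with density $g$ therefore satisfies $(p,q|zu)$, that is, $g=g_{zu}\,g_{p|zu}\,g_{q|zu}$. Hence, almost surely,
\[
\log\frac{f_O}{g}
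=\log\frac{f_O}{f_{zu}\,f_{p|zu}\,f_{q|zu}}
+\log\frac{f_{zu}}{g_{zu}}
+\log\frac{f_{p|zu}}{g_{p|zu}}
+\log\frac{f_{q|zu}}{g_{q|zu}} .
\]
Each term on the right is a log-likelihood ratio, conditional or not, with the true density in the numerator. It thus has an integrable negative part and a nonnegative expectation. The expectation of the first term is $I(p;q|zu)$, and the inequality follows.
\end{proof}

\end{document}
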